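\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf{R}}
\newcommand{\RE}{\mathrm{RE}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds on the Gain and the Loss from Studentizing\\ the Wild Bootstrap with Weak and Few Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how studentization affects the power of the gradient wild bootstrap Wald test for instrumental variable quantile regressions with a fixed number of large clusters. \citet{WZ} conclude that the studentized test is the more powerful one against distant local alternatives. We consider one quantile, a scalar instrument, first stages that do not differ in sign, and enough strong clusters for both tests to have power, and we count the two trivial bootstrap draws as ties. Efficiency is measured by the exponential rate of the limiting type II error. For every level $\alpha<3/16$, the supremum over designs of the relative efficiency of the studentized test is exactly $M^2$, where $M$ is the largest integer with $2^M\alpha<3$. At the 5\% level this is 25. The infimum is zero, and we find the sharp order of the loss. With i.i.d.\ observations in clusters of unequal relative size, the studentized test has strictly lower limiting power at every local alternative, provided the number of clusters exceeds the minimum needed to reject. Along increasingly unbalanced designs, its power can tend to one half while that of the unstudentized test tends to one. For a given number of clusters, one half is the worst case.
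\end{abstract}

\section{Introduction}

The wild cluster bootstrap of \citet{CGM} is a standard tool for inference with few clusters, and it is usually applied to a statistic studentized by the cluster-robust variance estimator (CRVE). When the number of clusters is fixed, \citet{CSS} justify it as an approximate sign-change test. That argument works with or without studentization, so the choice between the two versions is largely a question of power. \citet[hereafter WZ]{WZ} address this question for instrumental variable quantile regression (IVQR), allowing the instrumental variable (IV) to be weak in some clusters. They conclude that the CRVE-based test is more powerful against distant local alternatives, and they recommend it. \citet{WZlin} reach the same conclusion for linear IV regressions.

However, the theorem behind this conclusion leaves two questions open. Let $\phi_n^{cr}$ and $\phi_n$ be the studentized and unstudentized tests. Theorem 3.3 of WZ states that $\liminf_n\mathbb P(\phi_n^{cr}\ge\phi_n)$ tends to one as the local parameter diverges. First, this does not rank the two power functions. When the first stages do not differ in sign, both tests reject with probability tending to one, so the statement also holds with the tests exchanged. Second, it does not say how large the advantage of either test can be.

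This paper answers both questions for a single quantile and a scalar instrument, the case used in the simulations and the application of WZ. We maintain their conditions for both tests to have power: the first stages do not differ in sign, and there are at least $m$ strong IV clusters, where $m=5$ at the 10\% level and $m=6$ at the 5\% level. The level $\alpha$ is below $3/16$, and the two trivial bootstrap draws are counted as ties (Remark \ref{rem:ties}). The limiting type II error of each test decays exponentially in the square of the local parameter. Let $\RE$ be the rate for the studentized test divided by the rate for the unstudentized one. We prove the following.
\begin{enumerate}
\item \emph{The gain is bounded.} For any number of clusters, any IV strengths and any variances, $\RE\le M^2$, where $M=\max\{k\in\mathbb N:2^k\alpha<3\}$. The constant is best possible at every level. It equals 16, 25 and 64 at the 10\%, 5\% and 1\% levels.
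\item \emph{The loss is unbounded.} Let $t$ be the share of identification strength outside the $m-1$ strongest clusters. As $t\to0$, the worst value of $\RE$ is of exact order $t^2$. With i.i.d.\ observations it is of exact order $t$.
\item \emph{The ranking can be reversed at all alternatives.} With i.i.d.\ observations in more than $m$ clusters whose limiting shares are not all equal, the studentized test has strictly lower limiting power at every local alternative. Such designs can satisfy every hypothesis of Theorem 3.3 of WZ.
\item \emph{Half of the power can be lost.} Along increasingly unbalanced i.i.d.\ designs, the power of the studentized test can tend to $1/2$ while that of the unstudentized test tends to one. For a given number of clusters, no smaller limit is possible.
\end{enumerate}

These results relate to three strands of literature. The first concerns the wild cluster bootstrap. \citet{DMN} study it with many clusters and \citet{CSS} with a fixed number, with the emphasis on size. \citet{MW} show that it can severely under-reject when few clusters are treated, and \citet{MNW} compare the power of several studentized variants by simulation. The loss found here is not due to under-rejection, because our two tests have the same limiting size. The closest results are those of WZ and \citet{WZlin}, and we take the limit distributions of the IVQR statistics from WZ. We know of no earlier bound, in either direction, on the relative efficiency of the two tests.

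The second concerns approximate randomization tests \citep{CRS}. Studentizing an equally weighted average does not change a sign-change test; see \citet{Efron} and \citet[Lemma 3.2]{CCKS}. This is the special case of our setting in which all clusters contribute equally to identification. \citet{Lau} gives a formula for the local power of the unstudentized randomization test. We use the same comparison of sign changes through partial sums, and we need a quartic counterpart of it for the CRVE.

The third is the classical theory of rank and permutation tests. Our efficiency measure is that of \citet{HL}, applied in the Gaussian limit. The weak inequality in the third result follows from the argument of \citet{LS}. What we add there is that the inequality is strict.

Section \ref{sec:setup} describes the model and the tests. Section \ref{sec:main} gives the assumptions, examples and results, and Section \ref{sec:num} gives a numerical illustration. Proofs are in the appendices.

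\textbf{Notation.} Let $[J]=\{1,\dots,J\}$ and let $\iota$ be the vector of ones. For $x\in\R^J$ and $I\subseteq[J]$, write $x(I)=\sum_{j\in I}x_j$ and $S(x)=x([J])$, and let $x^I$ be $x$ with its signs reversed on $I$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms. The uniform distribution on the subsets of $[J]$ is $\nu$. The standard normal distribution function and density are $F_N$ and $f_N$.

\section{Setup, Estimation, and Inference Procedure}\label{sec:setup}

\subsection{Setup and Estimation}
There are $J$ clusters. Cluster $j$ has $n_j$ units, and $n_j/n\to\xi_j>0$. We observe an outcome $y_{i,j}$, a scalar endogenous regressor $X_{i,j}$, controls $W_{i,j}$ and excluded variables $Z_{i,j}$. For a fixed $\tau\in(0,1)$,
\[
\mathbb P(y_{i,j}\le X_{i,j}\beta_n+W_{i,j}^\top\gamma_n\mid W_{i,j},Z_{i,j})=\tau,\qquad \beta_n=\beta_0+\mu/r_n,
\]
where $r_n$ is the convergence rate of the scores. The null hypothesis is $\mu=0$.

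Let $\hat\Phi_{i,j}$ be a scalar instrument built from $(W_{i,j},Z_{i,j})$, and let $\hat V_{i,j}$ be a weight. Let $(\hat\gamma(b),\hat\theta(b))$ be the coefficients of the weighted $\tau$-quantile regression of $y_{i,j}-X_{i,j}b$ on $(W_{i,j},\hat\Phi_{i,j})$. The estimator $\hat\beta$ of \citet{CH} minimizes $|\hat\theta(b)|$ over a compact interval $\mathcal B$, and $\hat\gamma=\hat\gamma(\hat\beta)$.

\subsection{Gradient Wild Bootstrap Inference}
The score of cluster $j$ is
\[
\hat f_j(b,r)=\sum_{i=1}^{n_j}\big(\tau-1\{y_{i,j}\le X_{i,j}b+W_{i,j}^\top r\}\big)(W_{i,j}^\top,\hat\Phi_{i,j})^\top\hat V_{i,j},
\]
and $\hat s_j(b,r)$ denotes its last entry. Omitting scalar normalizations that cancel, the procedure of WZ is as follows.

\begin{enumerate}
\item[\textbf{Step 1}:] For $g\in\{-1,1\}^J$, subtract from the quantile regression objective the inner product of the coefficient vector with $\sum_jg_j\hat f_j(\beta_0,\hat\gamma(\beta_0))$. Repeating the estimation gives $(\hat\beta_g^*,\hat\gamma_g^*)$. Put
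\[
\hat s_j^*(g)=g_j\hat s_j(\beta_0,\hat\gamma(\beta_0))+\hat s_j(\hat\beta^*_g,\hat\gamma^*_g)-\hat s_j(\hat\beta,\hat\gamma).
\]
\item[\textbf{Step 2}:] Compute $T_n=|\hat\beta-\beta_0|$, $T_n^*(g)=|\hat\beta_g^*-\hat\beta|$, and
\[
T_{CR,n}=\frac{T_n}{\{\sum_j\hat s_j(\hat\beta,\hat\gamma)^2\}^{1/2}},\qquad
T^*_{CR,n}(g)=\frac{T_n^*(g)}{\{\sum_j\hat s_j^*(g)^2\}^{1/2}}.
\]
\item[\textbf{Step 3}:] The test $\phi_n$ rejects if $2+\#\{g\ne\pm\iota:T_n^*(g)\ge T_n\}\le\alpha2^J$. The test $\phi_n^{cr}$ applies the same rule to $T_{CR,n}$ and $T^*_{CR,n}(g)$.
\end{enumerate}

\begin{remark}\label{rem:ties}
The draws $g=\pm\iota$ reproduce the test statistic up to a negligible remainder. Step 3 counts them as ties, which keeps the limiting size at or below $\alpha$. WZ let the remainders decide these two comparisons. This can lower the bootstrap $p$-value by at most $2^{1-J}$, and their expansions then determine the limiting power only up to an interval. Our exact statements refer to Step 3. The examples of unbounded loss hold under either rule (Remark \ref{rem:robust}).
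\end{remark}

\section{Assumptions and Asymptotic Results}\label{sec:main}

\subsection{Main Assumptions}

\begin{assumption}\label{ass:WZ}
Assumptions 1--4 and 6 of WZ hold for the single quantile $\tau$ and the scalar instrument $\hat\Phi_{i,j}$.
\end{assumption}

Besides regularity, these conditions require a central limit theorem in each cluster, orthogonality of the instrument to the controls in each cluster, and strong identification in the pooled sample. We use only the following consequence.

Let $Q_j$ be the limiting Jacobian of cluster $j$, written $Q_{\Phi,X,j}(\tau)$ in WZ, and let $Q=\sum_j\xi_jQ_j\neq0$. Let $\Sigma_j>0$ be the limiting variance of $r_n$ times the average instrument score in cluster $j$. Put
\[
a_j=\xi_jQ_j/Q,\qquad \sigma_j=\xi_j\Sigma_j^{1/2}/|Q|,\qquad e(x)=x-S(x)a .
\]
Thus $a_j$ is the share of cluster $j$ in the identification strength, and $S(a)=1$. In their proofs of Theorems 3.1 and 3.2, WZ show that, jointly in $g$ and $j$,
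\begin{equation}\label{eq:WZ}
\begin{aligned}
r_n(\hat\beta-\beta_0)&\rightsquigarrow S(Y), & r_n(\hat\beta^*_g-\hat\beta)&\rightsquigarrow S(Y^{I}),\\
\frac{r_n}{nQ}\hat s_j(\hat\beta,\hat\gamma)&\rightsquigarrow e_j(Y), &\frac{r_n}{nQ}\hat s^*_j(g)&\rightsquigarrow e_j(Y^{I}).
\end{aligned}
\end{equation}
Here $I=\{j:g_j=-1\}$, and $Y_j=\mu a_j+\sigma_jN_j$ with $N_1,\dots,N_J$ independent standard normal.

Define the integers
\[
m=\min\{k\in\mathbb N:2^{1-k}\le\alpha\},\qquad M=\max\{k\in\mathbb N:2^k\alpha<3\}.
\]

\begin{assumption}\label{ass:sign}
$0<\alpha<3/16$, all $a_j$ are nonnegative, and at least $m$ of them are positive.
\end{assumption}

\begin{remark}
The conditions on $a$ are Assumption 5(ii) of WZ, under which they prove that $\phi_n$ has power. Weak IV clusters, those with $a_j=0$, are allowed. The bound on $\alpha$ gives $m\ge M\ge4$.
\end{remark}

A \emph{design} is a triple $(J,a,\sigma)$ with $S(a)=1$ and $\sigma\in(0,\infty)^J$ that satisfies Assumption \ref{ass:sign}. It is \emph{proportional} if $\sigma_j^2=a_j\|\sigma\|^2$ for all $j$. Define $T(x)=|S(x)|$ and $T_{CR}(x)=|S(x)|/\|e(x)\|\in[0,\infty]$, with $T_{CR}(0)=0$. The corresponding $p$-values and power functions are
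\begin{align*}
p_T(x)&=\nu\{I:T(x^I)\ge T(x)\}, & \pi_T(\mu)&=\mathbb P(p_T(Y)\le\alpha),\\
p_{CR}(x)&=\nu\{I:T_{CR}(x^I)\ge T_{CR}(x)\}, & \pi_{CR}(\mu)&=\mathbb P(p_{CR}(Y)\le\alpha).
\end{align*}
Let $\mathcal A_T$ and $\mathcal A_{CR}$ be the interiors of $\{p_T>\alpha\}$ and $\{p_{CR}>\alpha\}$. Let $\rho_T$ and $\rho_{CR}$ be their distances from $a$ in the norm $\|x\|_\sigma=(\sum_jx_j^2/\sigma_j^2)^{1/2}$.

\begin{proposition}\label{prop:limit}
Suppose Assumptions \ref{ass:WZ} and \ref{ass:sign} hold. Then $\mathbb E\phi_n\to\pi_T(\mu)$ and $\mathbb E\phi_n^{cr}\to\pi_{CR}(\mu)$ for each $\mu$, and $\pi_T(0)=\pi_{CR}(0)=2^{1-J}\lfloor\alpha2^{J-1}\rfloor$. Moreover, $\rho_T,\rho_{CR}\in(0,\infty)$, and as $|\mu|\to\infty$,
\[
\log(1-\pi_T(\mu))\sim-\rho_T^2\mu^2/2,\qquad \log(1-\pi_{CR}(\mu))\sim-\rho_{CR}^2\mu^2/2 .
\]
\end{proposition}

The \emph{relative efficiency} of the studentized test is $\RE=\rho_{CR}^2/\rho_T^2$. If $\RE>1$, the studentized test has the higher limiting power at all sufficiently distant alternatives, and if $\RE<1$ it has the lower. When $r_n=\sqrt n$, we have $\mu^2=n(\beta_n-\beta_0)^2$. In the Gaussian limit, the unstudentized test therefore needs about $\RE$ times as many observations to reach the same very high power.

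\subsection{Examples}

\begin{example}[Homogeneous Data in Unequal Clusters]\label{ex:iid}
Suppose all observations are i.i.d., the instrument and the weight are the same functions of the data in each cluster, and $r_n=\sqrt n$. Then $Q_j$ and $\xi_j\Sigma_j$ do not depend on $j$. Hence $a_j=\xi_j$, and the design is proportional.
\end{example}

\begin{example}[Heterogeneous IV Strength]\label{ex:all}
Let $R_{i,j}$ be a random sign, independent of a standard bivariate normal pair $(u_{i,j},v_{i,j})$ with correlation in $(-1,1)$. Let these triples be i.i.d. For constants $s_j>0$ and $c_j\ge0$, set $\tau=1/2$, $W_{i,j}=\hat V_{i,j}=1$, and
\[
\hat\Phi_{i,j}=Z_{i,j}=s_jR_{i,j},\qquad X_{i,j}=c_jR_{i,j}+v_{i,j},\qquad y_{i,j}=X_{i,j}\beta_n+u_{i,j}.
\]
\end{example}

\begin{proposition}\label{prop:real}
Every design arises from a model in Example \ref{ex:all} that satisfies Assumption \ref{ass:WZ} and all hypotheses of Theorem 3.3 of WZ, with $\mathcal B$ a small interval around $\beta_0$. For a proportional design, the observations can be taken i.i.d.
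\end{proposition}

\begin{example}[The Ordinary Wild Cluster Bootstrap]
Let $y_{i,j}$ be i.i.d.\ normal with mean $\beta_0+\mu/\sqrt n$, and put $Y_j=n^{-1/2}\sum_i(y_{i,j}-\beta_0)$ and $a_j=n_j/n$. Then $p_{CR}(Y)$ is exactly the $p$-value of the null-imposed wild cluster bootstrap-$t$ test for the mean, with all Rademacher draws enumerated. Our results for proportional designs hold for this test in finite samples.
\end{example}

\subsection{The Largest Gain from Studentization}

\begin{theorem}\label{thm:gain}
Let $0<\alpha<3/16$. Every design satisfies $\RE\le M^2$. The supremum of $\RE$ over all designs equals $M^2$, and it is approached by designs with $J\le M+2$.
\end{theorem}

\begin{remark}
The extremal designs have $M-1$ equally strong clusters, one or two clusters with a small share $\eps$, and one weak IV cluster that carries almost all the noise. The unstudentized test fails once the weak cluster's score reaches $-\eps\mu$, because it then offsets a small strong cluster. The CRVE penalizes a sign change on a strong cluster, and this postpones the failure until the weak score is about $M\eps\mu$ in absolute value.

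The upper bound rests on a deterministic fact, Lemma \ref{lem:key}. If a perturbation of $a$ with $\ell_1$ norm below $1/M$ makes the unstudentized test accept, then a perturbation essentially at most $M$ times as large in each coordinate makes the studentized test accept.
\end{remark}

\begin{remark}
The sign condition matters. If the first stages have opposite signs and nearly cancel, $a$ can lie in $\mathcal A_T$, so that $\rho_T=0$. The studentized test still has power by Theorem 3.2 of WZ. Our results do not affect this advantage of the CRVE.
\end{remark}

\subsection{The Largest Loss from Studentization}

Let $t(a)>0$ be one minus the sum of the $m-1$ largest entries of $a$. For $J\ge m$ and $0<\eps<1/4$, define
\begin{equation}\label{eq:aeps}
a^\eps=\Big(\tfrac23(1-\eps),\ \tfrac13(1-\eps),\ \tfrac{\eps}{J-2},\dots,\tfrac{\eps}{J-2}\Big),
\qquad\text{so that}\quad t(a^\eps)=\tfrac{J-m+1}{J-2}\,\eps .
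\end{equation}

\begin{theorem}\label{thm:loss}
Let $0<\alpha<3/16$ and $c_\alpha=\{2\log(2/\alpha)\}^{-3}/100$.
\begin{enumerate}
\item[(i)] Every design satisfies $\RE\ge c_\alpha t(a)^2$. Every proportional design satisfies $\RE\ge c_\alpha t(a)$.
\item[(ii)] Both orders are sharp for each fixed $J\ge m$. With $a=a^\eps$ and $\eps\to0$, we have $\RE=O(t(a)^2)$ if $\sigma_j=a_j$, and $\RE=O(t(a))$ if $\sigma_j^2=a_j$.
\end{enumerate}
\end{theorem}

A large loss therefore requires identification to be concentrated in a few clusters. In proportional designs, some loss of power occurs under any imbalance.

\begin{theorem}\label{thm:reverse}
Let $0<\alpha<3/16$ and let the design be proportional.
\begin{enumerate}
\item[(i)] Let $\tilde T$ be any measurable statistic with $\tilde T(-x)=\tilde T(x)$. The test that rejects when $\nu\{I:\tilde T(Y^I)\ge \tilde T(Y)\}\le\alpha$ has power at most $\pi_T(\mu)$ for every $\mu$.
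\item[(ii)] If $J\ge m+1$ and the $a_j$ are not all equal, then $\pi_{CR}(\mu)<\pi_T(\mu)$ for every $\mu\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition \ref{prop:real} and part (ii), Theorem 3.3 of WZ cannot be strengthened to the statement that $\pi_{CR}(\mu)\ge\pi_T(\mu)$ for large $|\mu|$. By part (i), no other studentization of the limiting sign-change test gives a strict improvement in proportional designs.
\end{remark}

The last theorem measures the loss in power itself. Let $i^*$ be the smallest $i$ with $\sum_{l=0}^i\binom{J-2}{l}>\alpha2^{J-1}$. Then $1\le i^*\le J-2$.

\begin{theorem}\label{thm:half}
Let $0<\alpha<3/16$ and fix $J\ge m$.
\begin{enumerate}
\item[(i)] Let $a=a^\eps$ and $\sigma_j^2=a_j$. Suppose $\eps\to0$, $\mu\sqrt\eps\to\infty$ and $\mu\eps\to\lambda\in[0,\infty)$. Then
\[
\pi_T(\mu)\to1,\qquad \pi_{CR}(\mu)\to F_N\Big(\frac{(5i^*+9)\lambda}{\sqrt2\,(J-2)}\Big).
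\]
If $\lambda=0$, then $p_{CR}(Y)$ takes each of the values $2^{1-J}$ and $1/2$ with probability tending to $1/2$.
\item[(ii)] Along any sequence of designs with $J$ clusters and of alternatives such that $\pi_T(\mu)\to1$, we have $\liminf\pi_{CR}(\mu)\ge1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
In part (i), the CRVE is driven by the disagreement between the two large clusters. Reversing the signs of small clusters pulls the pooled estimate toward the null. If the largest cluster favors a smaller effect than the second largest, this move reduces the standard error by a larger proportion than the estimate. The bootstrap statistics then exceed the observed one. This event has probability one half, so the power curve stays near $1/2$ throughout $\eps^{-1/2}\ll\mu\ll\eps^{-1}$.
\end{remark}

\begin{remark}
The loss carries over to confidence sets. In the Gaussian limit, inverting a test with $p$-value $p$ and power $\pi$ gives the set $\{b:p(Y-ba)>\alpha\}$. By Fubini's theorem, its expected Lebesgue measure is $\int(1-\pi(\mu))d\mu$ \citep{Pratt}. Under Theorem \ref{thm:reverse}(ii), this is strictly larger for the studentized test. In the designs of Theorem \ref{thm:half}(i), $1-\pi_T(\mu)\le\sum_jF_N(-|\mu|\sqrt{a_j})$, whose integral is $O(\eps^{-1/2})$. By Fatou's lemma with $\mu=\lambda/\eps$, the integral for the studentized test is at least a constant times $\eps^{-1}$. The ratio of expected lengths is thus unbounded.
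\end{remark}

\begin{remark}\label{rem:robust}
The proofs of Theorem \ref{thm:loss}(ii) and of Theorem \ref{thm:half}(i) with $\lambda=0$ exhibit failures of the studentized test at which $p_{CR}\ge1/2$. Since $1/2>\alpha+2^{1-J}$, these failures occur however the draws $g=\pm\iota$ are treated.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab:range} reports the range of $\RE$ at conventional levels.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Level $\alpha$ & 10\% & 5\% & 1\%\\
\midrule
Strong IV clusters required, $m$ & 5 & 6 & 8\\
Supremum of $\RE$ & 16 & 25 & 64\\
Infimum of $\RE$ & 0 & 0 & 0\\
\bottomrule
\end{tabular}
\caption{Relative Efficiency of the Studentized Test over All Designs}\label{tab:range}
\end{table}

The mechanism in Theorem \ref{thm:half} can be checked by hand. Take
\[
a=(0.8,\ 0.196,\ 0.001,\ 0.001,\ 0.001,\ 0.001),\qquad Y=(790,\ 206,\ 1,\ 1,\ 1,\ 1).
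\]
All six cluster-level estimates $Y_j/a_j$ lie between 987 and 1052. The unstudentized $p$-value is $1/32$, the smallest possible, and the studentized statistic is $70.7$. Reversing any nonempty set of the four small clusters raises the studentized statistic above 73. Giving the two large clusters opposite signs lowers it below 2. Hence the studentized $p$-value is $1/2$.

\appendix
\bigskip
\noindent Throughout the appendices, a set $I$ is \emph{proper} if $I\ne\emptyset,[J]$, and
\[
\Delta_I(x)=\tfrac14\big\{S(x^I)^2\|e(x)\|^2-S(x)^2\|e(x^I)\|^2\big\}.
\]
Then $p_{CR}(x)=\nu\{I:\Delta_I(x)\ge0\}$, $\Delta_I=\Delta_{I^c}$ and $\Delta_\emptyset=0$. Each $\Delta_I$ is a homogeneous quartic polynomial. The lemmas used below are proved in Appendix \ref{sec:lemmas} and do not rely on the theorems.

\section{Proof of Theorem \ref{thm:gain}}

\textbf{Step 1: the upper bound.} Let $a+\delta\in\mathcal A_T$. If $\|\delta\|_1\ge1/M$, then Lemma \ref{lem:basic}(iv) and the Cauchy--Schwarz inequality give
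\[
\rho_{CR}\le1/\|\sigma\|\le M\|\delta\|_1/\|\sigma\|\le M\|\delta\|_\sigma .
\]
If $\|\delta\|_1<1/M$, apply Lemma \ref{lem:key} with $d_j\downarrow|\delta_j|$ to get $\rho_{CR}\le M\|\delta\|_\sigma$ again. Taking the infimum over $\delta$ gives $\rho_{CR}\le M\rho_T$.

\textbf{Step 2: the extremal designs.} Note that $3/2\le2^M\alpha<3$. Let $k=1$ if $2^M\alpha\ge2$ and $k=2$ otherwise, and let $J=M+k$. In both cases,
\begin{equation}\label{eq:count}
2^{2-J}\le\alpha<(2+k)2^{1-J}.
\end{equation}
Take $M-1$ large clusters with $a_j=(1-k\eps)/(M-1)$, then $k$ small clusters with $a_j=\eps$, and $a_J=0$. There are $J-1$ strong clusters, so Assumption \ref{ass:sign} holds by \eqref{eq:count}. Let $\sigma_J=1$ and $\sigma_j=s$ for $j<J$. Write $x_c=(a_1,\dots,a_{J-1},c\eps)$.

Let $\eps$ be small and $c$ slightly below $-1$. Near $x_c$, we have $x(I)<0<x(I^c)$ for $I=\{J\}$ and for the $k$ sets $I=\{j,J\}$ with $j$ small. Adding $\emptyset$ and all complements, Lemma \ref{lem:basic}(i) gives $p_T\ge(2+k)2^{1-J}>\alpha$ there. Thus $\rho_T\le\eps$.

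\textbf{Step 3: the studentized test in these designs.} Fix $0<C<M$. Say that $I$ splits a group of clusters if it contains some but not all of them. We claim that, for small $\eps$, $\Delta_I(x_c)<0$ for all $|c|\le C$ and all $I$ that split the strong clusters.

Suppose $I$ splits the large clusters. As $\eps\to0$, both $a$ and $x_c$ tend to a vector $a^0$, and $4\Delta_I(x_c)\to-\|(a^0)^I-S((a^0)^I)a^0\|^2$. The limit is negative because $(a^0)^I$ has entries of both signs.

Otherwise, after taking complements, $I$ contains no large cluster and $i\ge1$ small ones. In \eqref{eq:D2} we then have $v=i\eps$ or $v=(i+c)\eps$. Also $L=i\eps^2$, $a^\top e(x_c)=-c\eps\|a\|^2$, $\|e(x_c)\|=O(\eps)$ and $\|a\|^2\to1/(M-1)$. Therefore, uniformly in $|c|\le C$,
\[
-\frac{\Delta_I(x_c)}{\eps^2}\to\frac{i(i\mp c)}{M-1}+i\ \ge\ \frac{M-C}{M-1}>0 .
\]
This proves the claim.

Fix such an $\eps$. By continuity and compactness, the strict inequalities persist when each of the first $J-1$ coordinates of $x_c$ moves by at most some $\gamma>0$. On this tube only sets that do not split the strong clusters are counted, so $p_{CR}\le2^{2-J}\le\alpha$. If $sC\eps\le\gamma$, the tube contains the ball $\|x-a\|_\sigma\le C\eps$. Hence $\rho_{CR}\ge C\eps$ and $\RE\ge C^2$. Let $C\uparrow M$. $\blacksquare$

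\section{Proof of Theorem \ref{thm:loss}}

\textbf{Part (i).} Lemma \ref{lem:lower} and the Cauchy--Schwarz inequality give $\rho_{CR}^2\ge c_\alpha t(a)^2/\|\sigma\|^2$. Lemma \ref{lem:basic}(iv) gives $\rho_T^2\le1/\|\sigma\|^2$. This proves the first bound.

Now let the design be proportional, and let $B$ index the $m-1$ largest entries of $a$. Put $x_j=a_j$ on $B$ and $x_j=-\gamma$ elsewhere, with $\gamma>0$ small. Near $x$, every subset of $B^c$ and its complement are counted in $p_T$, so $p_T\ge2^{2-m}>\alpha$. Letting $\gamma\downarrow0$ gives
\[
\rho_T^2\le\sum_{j\notin B}a_j^2/\sigma_j^2=t(a)/\|\sigma\|^2,
\]
and the second bound follows.

\textbf{Part (ii).} On the open positive orthant, $p_T=2^{1-J}\le\alpha$. Hence $\rho_T\ge\min_ja_j/\sigma_j$. This equals $1$ if $\sigma_j=a_j$ and $\{\eps/(J-2)\}^{1/2}$ if $\sigma_j^2=a_j$.

Let $x=a+7\eps(-1,1,0,\dots,0)$, so that $S(x)=1$ and $e(x)=x-a$. For nonempty $I\subseteq\{3,\dots,J\}$, we have $0<v\le\eps$ and $L/v=\eps/(J-2)$ in \eqref{eq:D2}. Thus
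\[
-\Delta_I(x)/v\le98\eps^2-\tfrac73\eps(1-\eps)+2\eps<0
\]
for small $\eps$. So $p_{CR}\ge1/2$ near $x$. Since $\sigma_1$ and $\sigma_2$ are bounded away from zero, $\rho_{CR}=O(\eps)$ in both cases. The result follows from \eqref{eq:aeps}. $\blacksquare$

\section{Proof of Theorem \ref{thm:reverse}}

\textbf{Part (i).} We follow \citet{LS}. In a proportional design, the likelihood ratio of $\mu$ to $0$ is $C_\mu\exp(\mu S(x)/\|\sigma\|^2)$ for a constant $C_\mu>0$. The rejection region $\mathcal R$ satisfies $\mathcal R=-\mathcal R$, and the null law is invariant to sign changes. So the power equals
\[
C_\mu2^{-J}\,\mathbb E_0\sum_{I}1\{Y^I\in\mathcal R\}\cosh\big(\mu T(Y^I)/\|\sigma\|^2\big).
\]
At most $\alpha2^J$ sets $I$ have $Y^I\in\mathcal R$, because all of them are counted in the $p$-value of the one with the smallest statistic. These sets form at most $K=\lfloor\alpha2^{J-1}\rfloor$ complementary pairs. By Lemma \ref{lem:basic}(iii), the values of $T$ on different pairs are almost surely distinct, and the unstudentized test selects the $K$ largest. It therefore maximizes the sum. For $\mu\ne0$, equality of the powers forces $\mathcal R=\{p_T\le\alpha\}$ almost everywhere.

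\textbf{Part (ii).} It remains to find an open set on which the two tests disagree. Choose $i,j$ with $a_i\ne a_j$, and let $O=\{x:x_i<0,\ x_l>0\text{ for }l\ne i\}$.

Where $|x_i|<\min_{l\ne i}x_l$ in $O$, we have $p_T=2^{2-J}\le\alpha$. By Lemma \ref{lem:basic}(iv), $O$ also meets $\mathcal A_T$. The function $p_T$ is locally constant off the hyperplanes $\mathcal H_I=\{x(I)=0\}$, with $I$ proper. Join a rejection point to an acceptance point by a segment in $O$ that crosses these hyperplanes one at a time. At some crossing the decision changes. So there are a proper $I$ and a ball centered in $O\cap\mathcal H_I$ in which the unstudentized test takes opposite decisions on the two sides of $\mathcal H_I$.

Since $\mathcal H_I$ meets $O$, the set $I$ contains $i$ and at least one other index. The function $p_T$ is invariant to permutations of the coordinates, so we may assume that $j\in I$.

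We claim that no $\Delta_H$ with $H$ proper vanishes identically on $\mathcal H_I$. If $H\notin\{I,I^c\}$, there is $x$ with $x(I)=x(I^c)=0\ne x(H)$, and \eqref{eq:D1} gives $\Delta_H(x)=x(H)^2\|x\|^2>0$. If $H\in\{I,I^c\}$, then on $\mathcal H_I$ \eqref{eq:D1} gives
\[
\Delta_H(x)=-S(x)^3\sum_{l\in I}a_lx_l .
\]
Neither linear factor vanishes identically on $\mathcal H_I$, since $I^c\ne\emptyset$ and $a_i\ne a_j$.

Hence the ball contains a point of $\mathcal H_I$ at which all these polynomials are nonzero. Near that point the studentized decision is constant, while the unstudentized decision changes across $\mathcal H_I$. $\blacksquare$

\section{Proof of Theorem \ref{thm:half}}

\textbf{Part (i).} We have $Y_j/(\mu a_j)\to1$ in probability for every $j$. So with probability tending to one, all $Y_j$ are positive and $p_T(Y)=2^{1-J}$.

If $I$ contains exactly one of clusters 1 and 2, then $\Delta_I(Y/\mu)$ converges in probability to a negative constant, as in Step 3 of the proof of Theorem \ref{thm:gain}. Hence, with probability tending to one,
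\[
p_{CR}(Y)=2^{1-J}\,\#\{I\subseteq\{3,\dots,J\}:\Delta_I(Y)\ge0\}.
\]
The vector $e(Y)$ is centered normal with covariance $\mathrm{diag}(a)-aa^\top$. Thus $\|e(Y)\|=O_p(1)$, and $a^\top e(Y)$ is centered normal with variance $\sum_ja_j^3-\|a\|^4\to2/81$.

Let $I\subseteq\{3,\dots,J\}$ have $i\ge1$ elements. In \eqref{eq:D2}, $v\to i\lambda/(J-2)$, $(u-v)L/v\to\lambda/(J-2)$ and $u/S^2\to0$ in probability, while $\|a\|^2\to5/9$. Therefore
\[
-\frac{\Delta_I(Y)}{vS^2}=a^\top e(Y)+\frac{(5i+9)\lambda}{9(J-2)}+o_p(1),
\]
where $v>0$ with probability tending to one. The second term is nondecreasing in $i$. Outside an event of vanishing probability, the test therefore rejects exactly when $a^\top e(Y)>-(5i^*+9)\lambda/\{9(J-2)\}$. This gives the stated limit. When $\lambda=0$, either all nonempty $I\subseteq\{3,\dots,J\}$ are counted or none is, according to the sign of $a^\top e(Y)$.

\textbf{Part (ii).} By symmetry, let $\mu\ge0$. Pass to a subsequence along which $\pi_{CR}(\mu)$ tends to its lower limit. Refining it, we may assume that for each nonempty $I$ the ratio $\mu a(I)/\sigma(I)$ either tends to infinity or stays below a common constant $C$. Call $I$ \emph{clear} in the first case. Let $\mathcal U$ be the family of sets that are not clear, including $\emptyset$.

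First, $[J]$ is clear. Otherwise, label the clusters so that $\sigma_1$ is largest; then $\mu\le CJ\sigma_1$. On the event that $N_1\le-(C+1)J$ and $N_j\in[0,1]$ for $j\ge2$, we have $S(Y)<0$ and $Y_j\ge0$ for $j\ge2$. Lemma \ref{lem:basic}(i) then gives $p_T(Y)=1$. This event has a fixed positive probability, which contradicts $\pi_T(\mu)\to1$.

Next, consider the event that $N_j\in[-C-1,-C]$ for all $j$. On it, $Y(I)\le0$ for all $I\in\mathcal U$, and eventually $S(Y)>0$. So $p_T(Y)\ge2\nu(\mathcal U)$ with a fixed positive probability. It follows that $2\nu(\mathcal U)\le\alpha$.

For a clear set $I$, we have $Y(I)\ge\mu a(I)-\sigma(I)\max_j|N_j|$ and
\[
\sum_{j\in I}a_jY_j\ge\Big(\max_{j\in I}a_j\Big)\Big(\mu a(I)/J-\sigma(I)\max_j|N_j|\Big).
\]
With probability tending to one, both sums are positive for all clear $I$. Suppose this holds and $a^\top e(Y)\ge0$. If $I$ and $I^c$ are both clear, label them so that $u\ge v>0$. Then \eqref{eq:D2} gives $\Delta_I(Y)<0$. Consequently $p_{CR}(Y)\le2\nu(\mathcal U)\le\alpha$. Finally, $a^\top e(Y)$ is centered normal, possibly degenerate, so it is nonnegative with probability at least $1/2$. $\blacksquare$

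\section{Proof of Propositions \ref{prop:limit} and \ref{prop:real}}

For Proposition \ref{prop:limit}, Lemma \ref{lem:basic}(iii) shows that almost surely neither limiting statistic is tied with its value at a proper sign change. The convergence of the rejection probabilities then follows from \eqref{eq:WZ} and the continuous mapping theorem. Each limiting test rejects exactly $\lfloor\alpha2^{J-1}\rfloor$ of the pairs $\{x^I,x^{I^c}\}$ for almost every $x$, which gives the size.

Both distances are finite by Lemma \ref{lem:basic}(iv). At $x=a$, every $I$ that splits the strong clusters has $a(I)a(I^c)>0$ and $\Delta_I(a)<0$. So both $p$-values are at most $2^{1-m}\le\alpha$ near $a$, and both distances are positive.

Let $(\mathcal A,\rho,\pi)$ refer to either test. The acceptance region is invariant to nonzero rescaling and differs from $\mathcal A$ by a null set. So $1-\pi(\mu)=\mathbb P(Y/\mu\in\mathcal A)\le\mathbb P(\|N\|\ge|\mu|\rho)$. Conversely, for $x\in\mathcal A$ and small $\gamma>0$, the $\|\cdot\|_\sigma$-ball of radius $\gamma$ around $x$ lies in $\mathcal A$. For $|\mu|\ge1$, the probability that $Y/\mu$ falls in this ball is at least a constant times $\exp\{-\mu^2(\|x-a\|_\sigma+\gamma)^2/2\}$. The two bounds give the rate.

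\medskip
For Proposition \ref{prop:real}, take $r_n=\sqrt n$. In Example \ref{ex:all}, $Q_j=f_N(0)s_jc_j$ and $\Sigma_j=s_j^2/(4\xi_j)$. For any cluster shares $\xi_j$, the choice
\[
s_j=2\sigma_j/\sqrt{\xi_j},\qquad c_j=a_j/\{f_N(0)\xi_js_j\}
\]
gives $Q=1$ and the required $(a,\sigma)$. For a proportional design take $\xi_j=a_j$. Then $s_j$ and $c_j$ do not depend on $j$, and the data are i.i.d.

We now check the conditions of WZ, using their numbering. With $b'=b-\beta_n$, the population score at coefficients $(b,r,t)$ is
\[
\sum_j\frac{n_j}{n}\,\mathbb E\left[\left\{\frac12-F_N\left(\frac{(c_jb'+s_jt)R_{i,j}+r}{\mathrm{sd}(u_{i,j}-b'v_{i,j})}\right)\right\}\binom{1}{s_jR_{i,j}}\right].
\]
It is smooth, and its Jacobian in $(r,t)$ is negative definite. The instruments are bounded, and the conditional density of the outcome is bounded and smooth. Together with the uniform law of large numbers, these facts give their Assumptions 1 and 2(i), (iii), (v) and (vi).

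At $(b',r,t)=0$, the limiting Jacobian in $(b,r)$ has determinant $-f_N(0)Q\ne0$. On a small enough rectangle, the score at $t=0$ is therefore a homeomorphism with a nonsingular Jacobian. This gives their Assumption 4.

The scores form a bounded VC class, are continuous in $L^2$ as functions of the coefficients, and are i.i.d.\ within clusters. This gives their Assumptions 2(ii), 2(iv) and 3(ii). Their Assumption 3(i) holds since $\mathbb ER_{i,j}=0$. Their Assumption 6 holds with $\hat G=1$, because the matrix in its part (ii) has rank $J-1>1$.

The conditions on strong clusters in their Theorem 3.2 follow from our Assumption \ref{ass:sign}. The remaining hypothesis of their Theorem 3.3 is that $\sum_jg_ja_j\ne0$ for more than $\lfloor\alpha2^J\rfloor$ vectors $g$. This holds for at least half of all $g$, as is seen by changing the sign of one strong cluster. $\blacksquare$

\section{Technical Lemmas}\label{sec:lemmas}

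We use the inequality of \citet{Hoeffding} in the following form. For $x\ne0$ and $c>0$,
\begin{equation}\label{eq:Hoef}
\nu\{I:S(x)-2x(I)\ge c\}\le\exp\{-c^2/(2\|x\|^2)\}.
\end{equation}

\subsection{Comparison of Sign Changes}

\begin{lemma}\label{lem:basic}
For $x\in\R^J$ and $I\subseteq[J]$, write $v=x(I)$, $u=x(I^c)$, $S=u+v$ and $L=\sum_{j\in I}a_jx_j$.
\begin{enumerate}
\item[(i)] $T(x^I)\ge T(x)$ if and only if $uv\le0$. If $S>0$, then $p_T(x)=2\nu\{I:x(I)\le0\}$.
\item[(ii)] We have
\begin{align}
\Delta_I(x)&=S(u-v)(v\,a^\top x-SL)-uv\|x\|^2\label{eq:D1}\\
&=-uv\|e(x)\|^2-S^2\big\{v\,a^\top e(x)+v^2\|a\|^2+(u-v)L\big\}.\label{eq:D2}
\end{align}
\item[(iii)] For proper $I$, the sets $\{uv=0\}$ and $\{\Delta_I=0\}$ are Lebesgue null.
\item[(iv)] The hyperplane $\{S=0\}$ lies in the closures of $\mathcal A_T$ and $\mathcal A_{CR}$. Hence $\rho_T,\rho_{CR}\le1/\|\sigma\|$.
\end{enumerate}
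\end{lemma}

\begin{proof}
Since $S(x^I)=u-v$, we have $T(x^I)^2-T(x)^2=-4uv$. If $S>0$, at most one of $u$ and $v$ is nonpositive. This proves (i).

For \eqref{eq:D1}, substitute
\begin{align*}
\|e(x)\|^2&=\|x\|^2-2S\,a^\top x+S^2\|a\|^2,\\
\|e(x^I)\|^2&=\|x\|^2-2(u-v)(a^\top x-2L)+(u-v)^2\|a\|^2
\end{align*}
into the definition of $\Delta_I$. Substituting the first identity and $a^\top e(x)=a^\top x-S\|a\|^2$ into \eqref{eq:D2} returns \eqref{eq:D1}.

If $S=0$ and $v\ne0$, then $uv<0$ and $\Delta_I(x)=v^2\|x\|^2>0$. So both polynomials are nonzero, which proves (iii). It also follows that $p_T=p_{CR}=1$ near every point with $S=0$ and $x(I)\ne0$ for all proper $I$. Such points are dense in $\{S=0\}$, and the $\|\cdot\|_\sigma$-distance from $a$ to this hyperplane is $1/\|\sigma\|$.
\end{proof}

\subsection{Lemma Used in the Proof of Theorem \ref{thm:gain}}

\begin{lemma}\label{lem:key}
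Suppose Assumption \ref{ass:sign} holds and $p_T(a+\delta)>\alpha$. Let $d\in\R^J$ satisfy $d_j>|\delta_j|$ for all $j$ and $M S(d)<1$. Then there is $z$ with $0\le z_j\le Md_j$ such that $a-z\in\mathcal A_{CR}$.
\end{lemma}

\begin{proof}
We divide the proof into four steps. The first constructs $z$, the second reduces the claim to two inequalities, and the last two prove them.

\textbf{Step 1.} Let $\mathcal I=\{I:a(I)+\delta(I)\le0\}$. Since $S(a+\delta)>0$, the family $\mathcal I$ contains no complementary pair. By Lemma \ref{lem:basic}(i) and the definition of $M$,
\begin{equation}\label{eq:mass}
\nu(\mathcal I)>\alpha/2\ge\tfrac34\,2^{-M}.
\end{equation}
As $\alpha/2\ge2^{-J}$, $\mathcal I$ has a nonempty member. Let $U$ be the union of the sets in $\mathcal I$. Put $z_j=Md_j$ on $U$ and $z_j=0$ elsewhere. For nonempty $I\in\mathcal I$ we have $z(I)>Ma(I)$.

We will show that $\Delta_I(a-z)>0$ for every nonempty $I\in\mathcal I$. This suffices, because then $p_{CR}\ge2\nu(\mathcal I)>\alpha$ on a neighborhood of $a-z$.

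Let $\omega=\sum_j(a_j-z_j)^+$. Since $S(a-z)>0$, we have $\omega\in(0,1]$. By homogeneity we may work with $x=(a-z)/\omega$. Write $x=q-x^-$, where $q=x^+$ is a probability vector, and define
\[
\bar a=a/\omega,\quad \zeta=S(x^-)\in(0,1),\quad S=S(x)=1-\zeta,\quad D=\zeta/M,\quad \eta=q-x^-/M,\quad P=\|x\|^2 .
\]
Coordinatewise, $\bar a\ge a$ and $\bar a\ge q$. For every $I\in\mathcal I$,
\begin{equation}\label{eq:I}
-x(I)\ge(M-1)\bar a(I)\ge(M-1)q(I),\qquad\text{and hence}\qquad \eta(I)\le0,\quad q(I)\le D .
\end{equation}
The first inequality is strict if $I\neq\emptyset$. In particular, $q_j\le D$ on $U$.

The vector $a-\omega q$ is nonnegative, is supported on $U$, and sums to $1-\omega$. Therefore
\begin{equation}\label{eq:A}
a^\top x\le a^\top q\le\omega\|q\|^2+(1-\omega)D\le\max(P,D).
\end{equation}
Next, apply \eqref{eq:Hoef} to $\eta$ with $c=S(\eta)=1-D$. By \eqref{eq:mass}, \eqref{eq:I} and $\|\eta\|^2\le P$,
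\begin{equation}\label{eq:P}
(M-1)P\ge\frac{(M-1)(1-D)^2}{2\log(\frac43\,2^M)}\ge0.49\,(1-D)^2 .
\end{equation}
The last step holds because the coefficient increases in $M$ and equals $3/\{2\log(64/3)\}>0.49$ at $M=4$.

\textbf{Step 2.} Fix a nonempty $I\in\mathcal I$, and put
\[
w=-x(I)>0,\qquad f=q(I)\le D,\qquad h=\zeta-w\ge f .
\]
Let $a^*=\max\{\bar a_j:j\in I,\ q_j>0\}$, with $a^*=0$ if $f=0$. Then $L=\sum_{j\in I}a_jx_j\le fa^*$, and \eqref{eq:I} gives $(M-1)a^*\le w$.

With $v=-w$ and $u=S+w=1-h>0$, formula \eqref{eq:D1} reads
\[
\Delta_I(x)=uw\big\{P-\theta\,(a^\top x+SL/w)\big\},\qquad \theta=\frac{S(S+2w)}{S+w}=2S-\frac{S^2}{1-h}.
\]
Since $1/(1-h)\ge1+h$, we have $0<\theta\le1-\zeta^2-S^2h$. By \eqref{eq:A}, it is enough to prove
\begin{align}
P&>\theta\,(D+Sfa^*/w),\label{eq:one}\\
(1-\theta)P&>\theta\,Sfa^*/w.\label{eq:two}
\end{align}

\textbf{Step 3.} We prove \eqref{eq:one}. Its right side, multiplied by $M-1$, is at most
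\[
(1-\zeta^2)D(M-1+S)=\zeta(1-\zeta^2)(1-D).
\]
By \eqref{eq:P} and $D\le\zeta/4$, it suffices that $\zeta(1-\zeta^2)<0.49(1-\zeta/4)$. This holds because the maximum of $1.1225\zeta-\zeta^3$ on $[0,1]$ is below $0.46$.

\textbf{Step 4.} We prove \eqref{eq:two}. It is immediate if $f=0$, so let $f>0$. Since $\zeta^2=M\zeta D\ge4\zeta f$, we have $1-\theta\ge4\zeta f+S^2h$. So it suffices to show that
\begin{equation}\label{eq:R}
(M-1)P>R:=\frac{(1-\zeta^2)S}{4\zeta+S^2h/f}\cdot\frac{(M-1)a^*}{w}.
\end{equation}
The second factor is at most one, $h\ge f$, and $4\zeta+S^2=(1+\zeta)^2$. Hence
\begin{equation}\label{eq:Rb}
R\le(1-\zeta)^2/(1+\zeta).
\end{equation}

Let $B=\{j:q_j>D\}$, $k=|B|$ and $s=q(B^c)\ge f$. Every member of $\mathcal I$ is a subset of $B^c$. By \eqref{eq:mass},
\begin{equation}\label{eq:frac}
\text{$\mathcal I$ contains more than a fraction $\tfrac34\,2^{k-M}$ of the subsets of $B^c$.}
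\end{equation}
In particular, $k\le M$. Three cases cover all possibilities.

\emph{Case 1: $\zeta\ge2/7$.} The function $(1-\zeta)^2/\{(1+\zeta)(1-\zeta/4)^2\}$ is decreasing on $[0,1]$ and equals $700/1521<0.49$ at $\zeta=2/7$. So \eqref{eq:R} follows from \eqref{eq:P} and \eqref{eq:Rb}.

\emph{Case 2: $\zeta<2/7$ and $k\le M-1$.} On $B^c$, the entries of $\eta$ are at most $D$ in absolute value. They sum to $s-D$, and their squares sum to at most $D(s+D)$. If $s>3D$, apply \eqref{eq:Hoef} on the index set $B^c$. By \eqref{eq:I} and \eqref{eq:frac},
\[
(s-3D)(s+D)\le(s-D)^2\le2D(s+D)\log\big(\tfrac43\,2^{M-k}\big).
\]
Whether or not $s>3D$, we therefore have
\[
s\le D\big\{3+2\log\big(\tfrac43\,2^{M-k}\big)\big\}\le D\{5+1.4(M-1-k)\}.
\]
Put $\ell=1-k/(M-1)\in[0,1]$. Using $M\ge4$,
\[
s\le\zeta\{1.4\ell+(5-1.4\ell)/M\}\le\zeta(1.25+1.05\ell).
\]
Since $\zeta<2/7$, we have $1.05\zeta\le(1-1.25\zeta)/2$. Thus $q(B)=1-s\ge(1-1.25\zeta)(1-\ell/2)>0$, and so $k\ge1$. By the Cauchy--Schwarz inequality and $(1-\ell/2)^2\ge1-\ell$,
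\[
(M-1)P\ge\frac{(M-1)q(B)^2}{k}=\frac{q(B)^2}{1-\ell}\ge(1-1.25\zeta)^2 .
\]
Finally,
\[
(1-1.25\zeta)^2(1+\zeta)-(1-\zeta)^2=\zeta(8-31\zeta+25\zeta^2)/16>0\quad\text{on }(0,2/7].
\]
So \eqref{eq:R} follows from \eqref{eq:Rb}.

\emph{Case 3: $k=M$.} Choose $j\in I$ with $q_j>0$ and $\bar a_j=a^*$. By \eqref{eq:frac}, $\mathcal I$ contains more than half of the subsets of $B^c$ that contain $j$. The map $H\mapsto(B^c\setminus H)\cup\{j\}$ is a bijection of these subsets. Hence there are $I_1,I_2\in\mathcal I$ with $I_1\cup I_2=B^c$ and $I_1\cap I_2=\{j\}$. Adding \eqref{eq:I} for $I_1$ and $I_2$ gives
\[
s-D+q_j\le0\qquad\text{and}\qquad 2(M-1)a^*\le\zeta-s-q_j\le w+h-f .
\]
The first inequality gives $s\le D$, and therefore
\[
(M-1)P\ge\tfrac{M-1}{M}(1-D)^2\ge\tfrac34S .
\]
If $h\ge3f/2$, then $4\zeta+S^2h/f\ge3/2$, and so $R\le\frac23S$. If $h<3f/2$, the second inequality and $w\ge3f$ give $(M-1)a^*/w\le7/12$. Since $4\zeta+S^2h/f\ge1$, this yields $R\le\frac7{12}S$. In both cases \eqref{eq:R} holds.
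\end{proof}

\subsection{Lemma Used in the Proof of Theorem \ref{thm:loss}}

\begin{lemma}\label{lem:lower}
Suppose Assumption \ref{ass:sign} holds, and let $\Lambda=2\log(2/\alpha)$. If $p_{CR}(a+\delta)>\alpha$, then $t(a)\le10\Lambda^{3/2}\|\delta\|_1$.
\end{lemma}

\begin{proof}
Note that $\Lambda>4$, so we may assume $\|\delta\|_1\le1/2$. Let $x=(a+\delta)/S(a+\delta)$ and $\gamma=\|x-a\|_1\le4\|\delta\|_1$. Then $S(x)=1$, $\|e(x)\|\le\gamma$ and $p_{CR}(x)>\alpha$.

Suppose $\Delta_I(x)\ge0$, and let $s_I=|S(x^I)|$. Then $\|e(x^I)\|\le s_I\gamma$, so
\[
\|x\|=\|x^I\|\le s_I(\|a\|+\gamma)\le s_I(\|x\|+2\gamma).
\]
Such sets have $\nu$-measure greater than $\alpha$. By \eqref{eq:Hoef} applied to $x$ and $-x$,
\[
\alpha<2\exp\{-1/(2(\|x\|+2\gamma)^2)\},\qquad\text{that is,}\qquad \|x\|+2\gamma>\Lambda^{-1/2}.
\]
Hence each such $I$ has $s_I\ge1-2\gamma\sqrt\Lambda$. Since $|1-2a(I)|\ge s_I-\gamma$, one of $a(I)$ and $a(I^c)$ is at most
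\[
b:=\gamma(\sqrt\Lambda+1/2)\le5\sqrt\Lambda\,\|\delta\|_1 .
\]
It follows that $\nu\{I:a(I)\le b\}>\alpha/2\ge2^{-m}$.

Let $H=\{j:a_j\le b\}$. Every $I$ with $a(I)\le b$ lies in $H$, so $|H^c|\le m-1$ and $t(a)\le a(H)$. If $a(H)>2b$, apply \eqref{eq:Hoef} to the vector $(a_j1\{j\in H\})_j$, whose squared norm is at most $b\,a(H)$. With $c=a(H)-2b$, this gives $(a(H)-2b)^2\le\Lambda b\,a(H)$. In either case $a(H)\le(4+\Lambda)b\le2\Lambda b$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cai et~al.(2023)]{CCKS} Cai, Y., I. A. Canay, D. Kim, and A. M. Shaikh (2023): ``On the Implementation of Approximate Randomization Tests in Linear Models with a Small Number of Clusters,'' \emph{Journal of Econometric Methods}, 12, 85--103; arXiv:2102.09058.

\bibitem[Cameron et~al.(2008)]{CGM} Cameron, A. C., J. B. Gelbach, and D. L. Miller (2008): ``Bootstrap-Based Improvements for Inference with Clustered Errors,'' \emph{Review of Economics and Statistics}, 90, 414--427.

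\bibitem[Canay et~al.(2017)]{CRS} Canay, I. A., J. P. Romano, and A. M. Shaikh (2017): ``Randomization Tests under an Approximate Symmetry Assumption,'' \emph{Econometrica}, 85, 1013--1030.

\bibitem[Canay et~al.(2021)]{CSS} Canay, I. A., A. Santos, and A. M. Shaikh (2021): ``The Wild Bootstrap with a `Small' Number of `Large' Clusters,'' \emph{Review of Economics and Statistics}, 103, 346--363.

\bibitem[Chernozhukov and Hansen(2006)]{CH} Chernozhukov, V. and C. Hansen (2006): ``Instrumental Quantile Regression Inference for Structural and Treatment Effect Models,'' \emph{Journal of Econometrics}, 132, 491--525.

\bibitem[Djogbenou et~al.(2019)]{DMN} Djogbenou, A. A., J. G. MacKinnon, and M. \O. Nielsen (2019): ``Asymptotic Theory and Wild Bootstrap Inference with Clustered Errors,'' \emph{Journal of Econometrics}, 212, 393--412.

\bibitem[Efron(1969)]{Efron} Efron, B. (1969): ``Student's $t$-Test under Symmetry Conditions,'' \emph{Journal of the American Statistical Association}, 64, 1278--1302.

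\bibitem[Hodges and Lehmann(1956)]{HL} Hodges, J. L. and E. L. Lehmann (1956): ``The Efficiency of Some Nonparametric Competitors of the $t$-Test,'' \emph{Annals of Mathematical Statistics}, 27, 324--335.

\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Lau(2025)]{Lau} Lau, C. P. (2025): ``Combining Clusters for the Approximate Randomization Test,'' arXiv:2502.03865.

\bibitem[Lehmann and Stein(1949)]{LS} Lehmann, E. L. and C. Stein (1949): ``On the Theory of Some Non-Parametric Hypotheses,'' \emph{Annals of Mathematical Statistics}, 20, 28--45.

\bibitem[MacKinnon et~al.(2023)]{MNW} MacKinnon, J. G., M. \O. Nielsen, and M. D. Webb (2023): ``Fast and Reliable Jackknife and Bootstrap Methods for Cluster-Robust Inference,'' \emph{Journal of Applied Econometrics}, 38, 671--694.

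\bibitem[MacKinnon and Webb(2017)]{MW} MacKinnon, J. G. and M. D. Webb (2017): ``Wild Bootstrap Inference for Wildly Different Cluster Sizes,'' \emph{Journal of Applied Econometrics}, 32, 233--254.

\bibitem[Pratt(1961)]{Pratt} Pratt, J. W. (1961): ``Length of Confidence Intervals,'' \emph{Journal of the American Statistical Association}, 56, 549--567.

\bibitem[Wang and Zhang(2024a)]{WZ} Wang, W. and Y. Zhang (2024a): ``Gradient Wild Bootstrap for Instrumental Variable Quantile Regressions with Weak and Few Clusters,'' arXiv:2408.10686.

\bibitem[Wang and Zhang(2024b)]{WZlin} Wang, W. and Y. Zhang (2024b): ``Wild Bootstrap Inference for Instrumental Variables Regressions with Weak and Few Clusters,'' \emph{Journal of Econometrics}, 241, 105727; arXiv:2108.13707.

\end{thebibliography}
\end{document}
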